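\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\rs}{{\upharpoonright}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\F{{\mathscr F}}
\def\LL{{\mathcal L}}
\def\e{\varepsilon}

\begin{document}
\title{Hidden exchangeability: a characterization of the input processes that preserve PAC learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov showed that learning remains possible when i.i.d.\ inputs are replaced by exchangeable ones, provided that the error is measured at the next point of the sample path. We prove a converse for arbitrary processes. Every PAC learnable class of $[0,1]$-valued functions is predictively PAC learnable under a given process if and only if the next point is exactly exchangeable with a randomly selected subsample of the past whose size $N_n$ tends to infinity in probability. The result is quantitative: for one choice of subsample and every regular rate $r$, the worst minimax predictive risk among classes with i.i.d.\ rate $r$ equals $\E\, r(N_n)$, up to absolute constants. For stationary inputs the learner need not know the process. For inputs known only to be invariant under a group, $N_n$ is replaced by an explicit integer. We also give the corresponding, weaker, criterion for VC classes.
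\end{abstract}

\section{Introduction}

How much of the i.i.d.\ assumption does learning theory need? Many substitutes are known to be sufficient. Sample complexity bounds extend to $\beta$-mixing inputs \cite{yu}, and the uniform law of large numbers for countable VC classes extends to ergodic inputs \cite{AN}. Building on work of Berti and Rigo \cite{BR}, Pestov \cite{pestov} proposed to judge a learner by its error at the next input $X_{n+1}$. He called the resulting notion {\em predictive PAC learnability}, and established it for universally separable uniform Glivenko--Cantelli classes under exchangeable inputs. Shalizi and Kontorovich \cite{SK} treated other mixtures, with a different target.

The necessary and sufficient conditions known to us answer other questions. Hanneke \cite{hanneke} describes the processes admitting universal consistency, with no uniformity in the target function. Dawid and Tewari \cite{DT} describe the classes learnable under all processes. Blanchard, Shetty and Rakhlin \cite{BSR} determine the families of distributions from which an adversary may draw inputs without destroying online learnability of VC classes, and they leave multiclass classification and regression for future work. Voitovych et al.\ \cite{VSGR} show that VC classes are learnable, on average over time, under any process whose law is known. Larsen, Pabbaraju and Shetty \cite{LPS} show that the known optimal binary learners lose their optimality when exchangeability is broken.

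Say that a process {\em preserves learnability} if every PAC learnable function class is predictively PAC learnable under it. We determine all such processes.

There is a simple way to learn from dependent data. Suppose that, after looking at $X_1,\ldots,X_{n+1}$ and tossing some coins, we can select $N$ past points which, together with $X_{n+1}$, form an exchangeable vector. A class learnable with expected error $r(m)$ from $m$ i.i.d.\ points is then learnable with error $O(\E\, r(N))$, by a leave-one-out argument. The selection may be far from obvious, and it may be impossible. For an irrational rotation of the circle, for instance, the newest point can be recognized in any part of the sample.

We show that no general method does better. Every process has an exchangeable subsample, of random size $N_n$, such that for all regular rates $r$
\[
\tfrac1{60}\,\E\, r(N_n)\ \le\ \sup_{\F}R_n(\F,X)\ \le\ e\,\E\, r(N_n).
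\]
Here $R_n$ is the minimax predictive risk, and $\F$ runs over the classes with i.i.d.\ rate $r$ (Theorem \ref{th:main}). Nothing is assumed about the process. Consequently it preserves learnability exactly when $N_n\to\infty$ in probability. This condition also has a combinatorial form (Corollary \ref{c:main}).

The lower bound holds even for learners that know the law of the inputs. The upper bound uses that law, and in Section \ref{s:unknown} we remove this dependence for stationary and for group-invariant inputs. The hard classes cannot in general be taken to be uniform Glivenko--Cantelli. Such classes are treated in Section \ref{s:gc}.

The upper bound is an application of a standard reduction \cite{HLW,DS,ADDST}. Selections that retain exchangeability, and group symmetries, are also used in conformal prediction \cite{lunde,DY}. Our main contribution is the converse. Linear programming duality turns the absence of a large exchangeable subsample into a certificate, and secret sharing \cite{ISN,BL} turns the certificate into a hard class. Secret sharing was used to build hypothesis classes, for another purpose, in \cite{JAD}. Hiding information in the low digits of real labels goes back to \cite{BLW}. Fractional clique covers play a related role in guessing games \cite{CM}, and our doubling argument is of the kind used for simultaneous approximation of concave costs \cite{GP}.

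\section{Setting for predictive learning}

The domain $\Omega$ is a standard Borel space, and a {\em function class} $\F$ is a set of Borel functions $\Omega\to[0,1]$. For a tuple $z$ of points, $f\rs z$ is that tuple labelled by $f$. A {\em learning rule} $\LL$ is a sequence of Borel maps $(\Omega\times[0,1])^m\times\Omega\to[0,1]$, $m\ge0$, and $\LL(f\rs z)(y)$ is its prediction at $y$. As the loss is convex, randomized rules would do no better.

A {\em process} is any sequence $X=(X_i)_{i\ge1}$ of $\Omega$-valued random variables. The {\em risk} of $\LL$ for $f$ at time $n$ is
\[
\E\,\bigl\lvert\LL(f\rs(X_1,\ldots,X_n))(X_{n+1})-f(X_{n+1})\bigr\rvert .
\]
Let $R_n(\F,X)$ be the infimum over $\LL$ of the supremum of the risk over $f\in\F$. The class $\F$ is {\em predictively PAC learnable under $X$} if $R_n(\F,X)\to0$. The definition in \cite{pestov} asks that the conditional risk given $X_1,\ldots,X_n$ tend to zero in probability, uniformly in $f$. The two are equivalent because the loss is bounded.

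A class is {\em PAC learnable} if the risk of some rule tends to zero uniformly over $f\in\F$ and all i.i.d.\ processes. A (regular) {\em rate} is a nonincreasing function $r\colon\{0,1,\ldots\}\to(0,1]$, tending to zero, for which $(m+1)r(m)$ is nondecreasing. We put $r(\infty)=0$. A typical example is $\min\{1,d/(m+1)\}$.

The class $\F$ {\em has rate $r$} if some rule has risk at most $r(m)$ at every time $m\ge0$, for all $f\in\F$ and all i.i.d.\ processes. Every PAC learnable class has a rate. Indeed, if $\e_j\in(0,1]$ bounds the risk at time $j$ and $\e_j\to0$, take
\[
r(m)=\sup_j\e_j\min\{1,(j+1)/(m+1)\}.
\]

Fix finite Borel partitions of $\Omega$, each refining the previous one, which together separate points and generate the Borel sets. Let $\pi_j$ send a point to its cell in the $j$th partition.

\section{Exchangeable subsamples and cliques}

Fix $n\ge1$ and write $\bar X=(X_1,\ldots,X_{n+1})$. A vector $x\in\Omega^{n+1}$ is a {\em repeat} if $x_{n+1}\in\{x_1,\ldots,x_n\}$.

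\begin{definition}
A {\em subsample} is a random tuple $I=(I_1,\ldots,I_N)$ of distinct indices from $\{1,\ldots,n\}$, of random {\em size} $N\ge0$. It may depend on $\bar X$ and on extra randomness. When $\bar X$ is a repeat, we also allow the value $I=*$, with $N=\infty$. The subsample is {\em exchangeable} if, for each finite $k$ with $P(N=k)>0$, the vector
\[
(X_{I_1},\ldots,X_{I_k},X_{n+1})
\]
is exchangeable conditionally on $N=k$.
\end{definition}

The empty subsample is always exchangeable. If $X$ is exchangeable, one can take $N=n$. A subsample is described by its {\em selector}, the finite family of Borel functions $\rho_\iota(x)=P(I=\iota\mid\bar X=x)$.

\begin{lemma}\label{l:upper}
Let $\F$ have rate $r$. To each selector $\rho$ there corresponds a rule $\LL^\rho$ whose risk at time $n$ is at most $e\,\E\, r(N)$, for all $f\in\F$ and every process for which $\rho$ gives an exchangeable subsample.
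\end{lemma}

\begin{IEEEproof}
Let $\LL$ attain the rate $r$. On a sample of size $k$, let $\LL'$ average the predictions of $\LL$ over all $k^k$ resamplings of size $k$ with replacement. For $k=0$ put $\LL'=\LL$. The rule $\LL'$ is symmetric.

Given $z_0,\ldots,z_k$, apply the guarantee of $\LL$ to their empirical measure. The $k$ training indices all differ from the test index with probability $(k/(k+1))^k\ge1/e$. By convexity,
\begin{equation}\label{eq:loo}
\frac1{k+1}\sum_{i=0}^k\bigl\lvert\LL'(f\rs(z_l)_{l\ne i})(z_i)-f(z_i)\bigr\rvert\le e\,r(k).
\end{equation}
Let $\LL^\rho$ predict $\sum_\iota\rho_\iota(x)h_\iota$. Here $h_\iota=\LL'(f\rs x_\iota)(x_{n+1})$ for a tuple $\iota$, and $h_*$ is the label of the first training point equal to $x_{n+1}$, or $0$ if there is none. By convexity the risk is at most $\E\abs{h_I-f(X_{n+1})}$. The error vanishes when $N=\infty$. Given $N=k<\infty$, its mean is at most $e\,r(k)$ by (\ref{eq:loo}) and exchangeability.
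\end{IEEEproof}

Next we describe the obstruction. For $k\ge2$, vectors $x^1,\ldots,x^k\in\Omega^{n+1}$, not necessarily distinct, form a {\em $k$-clique} if
\[
x^i_{n+1}\in\{x^l_1,\ldots,x^l_n\}\quad\text{whenever }i\ne l.
\]
Thus the test point of each occurs among the training points of all the others. Let $\alpha_k(n)$ be the supremum of $P(\bar X\in A)$ over Borel sets $A$ containing no $k$-clique.

\begin{lemma}\label{l:clique}
Every exchangeable subsample satisfies
\[
\alpha_k(n)\le\E\min\Bigl\{1,\frac{k-1}{N+1}\Bigr\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $A$ contain no $k$-clique. It contains no repeat, since $k$ copies of a repeat form a clique.

Call position $i$ of $z\in\Omega^{m+1}$ {\em marked} if some $x\in A$ has $x_{n+1}=z_i$ and has every $z_l$, $l\neq i$, among its first $n$ coordinates. This condition is analytic, hence universally measurable. At most $k-1$ positions are marked, since their witnesses form a clique. If $\bar X\in A$, the last position of $(X_{I_1},\ldots,X_{I_N},X_{n+1})$ is marked. Exchangeability now gives $P(\bar X\in A\mid N=m)\le(k-1)/(m+1)$.
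\end{IEEEproof}

Suppose for the moment that $\Omega$ is finite. An {\em outcome} is a pair $\omega=(S,y)$ with $S\subseteq\Omega$, $\abs S\le n$ and $y\in\Omega\setminus S$. Put
\[
p(S,y)=P\bigl(\{X_1,\ldots,X_n\}=S,\ X_{n+1}=y\bigr).
\]
A {\em clique of outcomes} is a nonempty set $K$ such that $y\in S'$ for all distinct $(S,y),(S',y')\in K$. Its members have distinct test points, and $\abs K\le n+1$.

\begin{lemma}\label{l:dual}
Let $\Omega$ be finite. There is an exchangeable subsample with the following property. For each integer $d\ge1$ there is a $[0,1]$-valued function $u_d$ on outcomes such that $\sum_{\omega\in K}u_d(\omega)\le d$ for every clique $K$, and
\begin{equation}\label{eq:dual}
\E\min\Bigl\{1,\frac d{N+1}\Bigr\}\le4\sum_\omega p(\omega)u_d(\omega).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $u_d$ maximize $\sum p(\omega)u(\omega)$ under the stated constraints, and let $V_d\le1$ be the maximum. For nonnegative weights $\lambda=(\lambda_K)$ on cliques, put
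\[
\abs\lambda=\sum_K\lambda_K,\qquad
\Delta(\lambda)=\sum_\omega\Bigl(p(\omega)-\sum_{K\ni\omega}\lambda_K\Bigr)_+.
\]
Linear programming duality gives
\begin{equation}\label{eq:lp}
V_d=\min_\lambda\bigl(d\abs\lambda+\Delta(\lambda)\bigr).
\end{equation}

We build one system of weights that serves all $d$. For $j\ge0$, let $\lambda^j$ minimize $\Delta$ subject to $\abs\lambda\le2^{-j}$. Singleton cliques show that $\Delta(\lambda^0)=0$. On $(2^{-j},2^{1-j}]$, let $K_0(t)$ equal each clique $K$ on a subinterval of length $\lambda^j_K$, and let it be empty elsewhere. For $0<t\le2$ put
\[
K(t)=\Bigl\{\omega\in K_0(t)\colon\int_0^t1_{\{\omega\in K_0(s)\}}\,ds<p(\omega)\Bigr\}.
\]
Each $K(t)$ is a clique or is empty. Let $w_K$ be the Lebesgue measure of $\{t\colon K(t)=K\}$. Since $\Delta(\lambda^0)=0$, we have $\sum_{K\ni\omega}w_K=p(\omega)$ for all $\omega$. Also $\int_{2^{1-j}}^2\abs{K(t)}\,dt\le\Delta(\lambda^j)$. Hence, for all $j$,
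\[
C_d:=\sum_Kw_K\min\{d,\abs K\}\le d\,2^{1-j}+\Delta(\lambda^j).
\]
Let $\lambda$ attain the minimum in (\ref{eq:lp}), so that $\abs\lambda\le1$. If $\lambda=0$, then $C_d\le\sum p(\omega)=V_d$. Otherwise choose $j$ with $2^{-j-1}<\abs\lambda\le2^{-j}$, which gives $C_d\le4d\abs\lambda+\Delta(\lambda)\le4V_d$.

Now define the subsample. On a repeat, choose $*$. On an outcome $\omega$, choose a clique $K\ni\omega$ with probability $w_K/p(\omega)$. The test points of the other members of $K$ occur among $X_1,\ldots,X_n$. List the indices of their first occurrences in uniformly random order.

Each pair $(K,\omega)$ with $\omega\in K$ has probability $w_K$. So, given $K$, the vector $(X_{I_1},\ldots,X_{I_N},X_{n+1})$ is a uniformly random ordering of the test points of $K$. The subsample is therefore exchangeable, with $N=\abs K-1$, and the left side of (\ref{eq:dual}) equals $C_d$.
\end{IEEEproof}

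Return to a general domain. Let $N^{(j)}$ be the size of the subsample that Lemma \ref{l:dual} gives for the process $(\pi_jX_i)$.

\begin{lemma}\label{l:limit}
The process $X$ has an exchangeable subsample whose size $N_n$ is the limit in law of a subsequence of $(N^{(j)})$. For every $k\ge2$,
\begin{equation}\label{eq:alpha}
\E\frac1{N_n+1}\le\frac4k+4\alpha_k(n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
View the selectors $\rho^j$ as functions on $\Omega^{n+1}$. Along a subsequence they converge weakly, in $L^2$ of the law of $\bar X$, to nonnegative functions $\rho_\iota$ with sum one. The laws of the sizes converge accordingly.

For $j\ge i$, the function $\rho_*^j$ vanishes unless $\pi_i(x)$ is a repeat. As the partitions separate points, $\rho_*=0$ almost surely off the repeats. Next, let $h$ be a function on $\Omega^{m+1}$ that factors through $\pi_i$ in each coordinate. For $j\ge i$, the number
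\[
\sum_{\iota\text{ of length }m}\E\bigl[\rho^j_\iota(\bar X)\,h(X_\iota,X_{n+1})\bigr]
\]
is unchanged by permuting the arguments of $h$. The same holds in the limit. Such functions $h$ determine a finite measure, so the limiting subsample is exchangeable.

Finally, let $A_j$ be the set of $x$ for which $\pi_j(x)$ gives an outcome with $u_1>1/k$. A $k$-clique in $A_j$ would give a clique of $k$ outcomes on which $u_1$ sums to more than $1$. So $A_j$ contains no $k$-clique. By (\ref{eq:dual}),
\begin{equation}\label{eq:aj}
\E\frac1{N^{(j)}+1}\le\frac4k+4P(\bar X\in A_j),
\end{equation}
and (\ref{eq:alpha}) follows in the limit.
\end{IEEEproof}

We fix such a subsample and call $N_n$ the {\em effective sample size} of $X$ at time $n$. Its construction involves neither a function class nor a rate.

\section{Processes that preserve learnability}

We need the additive secret sharing scheme for general access structures \cite{ISN,BL}.

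\begin{lemma}\label{l:share}
Let $\Omega$ be finite, and let a binary string $M_S$ of prescribed length be given for each nonempty $S\subseteq\Omega$. There is a random map $\varphi$ from $\Omega$ to a fixed finite set such that, for every $T\subseteq\Omega$, the restriction $\varphi\rs T$ determines $(M_S)_{S\subseteq T}$, and its law depends on these strings only.
\end{lemma}

\begin{IEEEproof}
Independently for each $S$, choose strings $(\xi_{S,z})_{z\in S}$ uniformly among those whose sum modulo $2$ is $M_S$. Put $\varphi(z)=(\xi_{S,z})_{S\ni z}$. If $S\subseteq T$, summation recovers $M_S$. Otherwise the strings $\xi_{S,z}$, $z\in S\cap T$, are independent and uniform.
\end{IEEEproof}

We can now prove our main result.

\begin{theorem}\label{th:main}
Let $X$ be an arbitrary process on a standard Borel space, with effective sample size $N_n$. For every $n\ge1$ and every rate $r$,
\[
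\tfrac1{60}\,\E\, r(N_n)\le\sup_{\F}R_n(\F,X)\le e\,\E\, r(N_n),
\]
where the supremum is over all classes having rate $r$. The lower bound remains true if the supremum is restricted to finite classes of functions with finitely many values.
\end{theorem}

\begin{IEEEproof}
The upper bound is Lemma \ref{l:upper}. For the lower bound, assume first that $\Omega$ is finite, and take $N$ and $u_d$ from Lemma \ref{l:dual}.

{\em Step 1: a certificate for the rate $r$.}
Put $g(k)=k\,r(k-1)$ for $k\ge1$. Then $g$ is nondecreasing and $g(k)/k$ is nonincreasing. Let $\hat g(0)=0$ and
\[
\hat g(k)=\min_{1\le l\le n+1}g(l)(1+k/l),\qquad1\le k\le n+1.
\]
This function is concave and nondecreasing, and $g\le\hat g\le2g$ on $\{1,\ldots,n+1\}$. By concavity,
\[
\hat g(k)=\sum_{d=1}^{n+1}c_d\min\{d,k\}
\]
for some $c_d\ge0$. Put $v=\frac13\sum_dc_du_d$. For every clique $K$,
\begin{equation}\label{eq:v1}
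\sum_{\omega\in K}v(\omega)\le\tfrac13\hat g(\abs K)\le\tfrac23g(\abs K).
\end{equation}
In particular $v\le1$. From (\ref{eq:dual}) and $\hat g\ge g$ we get
\begin{equation}\label{eq:v2}
\sum_\omega p(\omega)v(\omega)\ge\tfrac1{12}\E\, r(N).
\end{equation}

{\em Step 2: how much each set will reveal.}
For any $S\subseteq\Omega$ and $y\notin S$, let $q(S,y)$ be the maximum of $v(S',y)$ over outcomes with $S'\supseteq S$, or $0$ if there are none. For a nonempty $T\subseteq\Omega$, choose an outcome attaining each nonzero value $q(T\setminus\{y\},y)$, $y\in T$. These outcomes, if any, form a clique of size at most $\abs T$. By (\ref{eq:v1}),
\[
\sum_{y\in T}q(T\setminus\{y\},y)\le\tfrac23g(\abs T).
\]
Choose an integer $B\geq 0$ with $\abs\Omega2^{-B-1}\le g(1)/3$. Let $\ell(S,y)$ be the largest $\ell\in\{0,\ldots,B\}$ with $2^{-\ell}\ge q(S,y)$. It is nondecreasing in $S$, and $2^{-\ell(S,y)-1}\le q(S,y)+2^{-B-1}$. Hence
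\begin{equation}\label{eq:budget}
\sum_{y\in T}2^{-\ell(T\setminus\{y\},y)-1}\le g(\abs T).
\end{equation}

{\em Step 3: the class.}
For $y\in\Omega$ and $1\le i\le B+1$, put $b_i(y)=0$ if $i\le\ell(\emptyset,y)$. Let all the remaining $b_i(y)$ be independent fair bits. For nonempty $S$, let $M_S$ list the bits $b_i(y)$ with $y\notin S$ and $i\le\ell(S,y)$. Given the bits, draw $\varphi$ as in Lemma \ref{l:share}, and identify its possible values with distinct numbers in $[0,2^{-B-5})$. Put
\[
a(y)=\sum_{i=1}^{B+1}b_i(y)2^{-i},\qquad f(y)=a(y)+\varphi(y).
\]
Let $\F$ be the finite set of possible realizations of the random function $f$. Note that $f(y)\in[0,1]$ determines both $a(y)$ and $\varphi(y)$.

{\em Step 4: the class has rate $r$.}
Consider a labelled sample with point set $S$, and a test point $y$. If $y\in S$, return its label. Otherwise the first $\ell(S,y)$ binary digits of $f(y)$ are known: they are zeros if $S=\emptyset$, and are read from $M_S$ if not. Return the midpoint of the dyadic interval that they define. The error is at most $2^{-\ell(S,y)-1}$.

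Take any $z_0,\ldots,z_m$, with set of values $T$, and leave out each $z_i$ in turn. Repeated points cause no error. By (\ref{eq:budget}), the errors sum to at most $g(\abs T)\le g(m+1)$. For i.i.d.\ points all $m+1$ errors have the same mean, so the risk is at most $g(m+1)/(m+1)=r(m)$.

{\em Step 5: the class is hard under $X$.}
Draw $f$ as above, independently of $X$, and fix any rule. Condition on $\bar X=x$, where $x$ gives the outcome $(S,y)$, and write $\ell=\ell(S,y)$. The prediction $h$ is then a function of $f\rs S$.

Given all the bits, the law of $f\rs S$ depends only on $a\rs S$ and on the strings $M_{S'}$ with $S'\subseteq S$. Since $\ell(S',y)\le\ell$, none of these involves $b_{\ell+1}(y)$. This bit is fair, because $\ell\ge\ell(\emptyset,y)$. It is thus independent of the pair formed by $h$ and the other bits. Flipping it changes $a(y)$ by $2^{-\ell-1}$, so the conditional mean of $\abs{h-a(y)}$ is at least $2^{-\ell-2}$. That of $\abs{h-f(y)}$ is therefore at least
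\[
2^{-\ell-2}-2^{-B-5}\ge\tfrac152^{-\ell}\ge\tfrac15v(S,y).
\]
By (\ref{eq:v2}), the risk averaged over $f$ is at least $\frac1{60}\E\, r(N)$.

{\em Step 6: general domains.}
Apply the construction to $(\pi_jX_i)$ and take the class of functions $f\circ\pi_j$. It has rate $r$. Step 5 applies unchanged, conditioning on the full vector $\bar X$. So the minimax risk of this class under $X$ is at least $\frac1{60}\E\, r(N^{(j)})$. Now pass to the limit along the subsequence of Lemma \ref{l:limit}.
\end{IEEEproof}

\begin{remark}
The theorem also determines the worst minimax cumulative loss in online prediction of a fixed $f\in\F$. Take $\tau$ uniform in $\{1,\ldots,n\}$ and independent of $X$. Apply the theorem to the vector
\[
(X_1,\ldots,X_\tau,X_1,\ldots,X_1,X_{\tau+1})\in\Omega^{n+1}.
\]
Step 5 is unaffected if the learner is also told $\tau$.
\end{remark}

\begin{corollary}\label{c:main}
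For an arbitrary process $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every PAC learnable class is predictively PAC learnable under $X$.
\item[(b)] Every countable class with rate $1/(m+1)$ is predictively PAC learnable under $X$.
\item[(c)] There are exchangeable subsamples whose sizes tend to infinity in probability as $n\to\infty$.
\item[(d)] For every $k\ge2$, $\alpha_k(n)\to0$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Lemma \ref{l:clique} and (\ref{eq:alpha}) show that (c) and (d) are equivalent. Lemma \ref{l:upper} shows that (c) implies (a), and (a) trivially implies (b).

If (c) fails, there is $\e>0$ such that $\E\,(N_n+1)^{-1}>60\e$ for infinitely many $n$. For these $n$, Theorem \ref{th:main} gives finite classes $\F_n$ with rate $1/(m+1)$, finitely many values, and $R_n(\F_n,X)\ge\e$. Choose $t_n\in[0,1]$ inductively so that the classes $\{(f+t_n)/2\colon f\in\F_n\}$ have pairwise disjoint sets of values. Let $\F$ be their union. A single label identifies $n$, so $\F$ has rate $1/(m+1)$. But $R_n(\F,X)\ge\e/2$ infinitely often, and (b) fails.
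\end{IEEEproof}

\begin{remark}
Binary labels suffice for necessity if one allows partial concepts \cite{AHHM} and one extra input feature. Suppose that (c) fails. By (\ref{eq:aj}), there are $k\ge2$ and $\e>0$ such that, for infinitely many $n$, some finite quotient $\pi_j$ has a set $A$ of outcomes of mass at least $\e$ with no clique of size $k$.

Give each cell $y$ an independent fair bit $b(y)$. Let $M_S$ list $b(y)$ for those $y\notin S$ for which no $(S',y)\in A$ has $S'\supseteq S$. For each realization of $(b,\varphi)$, define a partial concept by
\[
(z,\varphi(\pi_jz))\mapsto b(\pi_jz).
\]
Among any $k$ cells, one has its bit determined by the values of $\varphi$ on the others. So these concepts shatter no $k$ points. The same is true of their union over $n$, if the ranges of $\varphi$ are taken disjoint.

Now use the inputs $(X_i,\varphi(\pi_jX_i))$, with $\varphi$ unknown. On an outcome $(S,y)\in A$, no string $M_{S'}$ with $S'\subseteq S\cup\{y\}$ lists $b(y)$. Hence every rule has risk at least $\e/2$ for some $(b,\varphi)$.
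\end{remark}

\section{Stationary and invariant inputs}\label{s:unknown}

We turn to learners that do not know the law of the inputs.

\begin{theorem}\label{th:stat}
For every PAC learnable class $\F$ there is a single rule whose risk tends to zero, uniformly in $f\in\F$, under each stationary process that preserves learnability.
\end{theorem}

\begin{IEEEproof}
For all $m\ge1$ and $j$, consider the families $(\rho_\iota)$ of nonnegative rational-valued functions on $\Omega^{m+1}$ that have sum one and factor through $\pi_j$. The formula in Lemma \ref{l:upper} turns each into a predictor that uses the $m$ most recent labelled points. Enumerate these predictors as $H_1,H_2,\ldots$, with repetitions, so that $H_i$ uses at most $i$ points.

Under a stationary process, the risk $R(H_i,f)$ does not depend on time. Changing a selector by $\e$ in $\sum_\iota\Vert\cdot\Vert_{L^1}$ changes the risk by at most $\e$, for every $f$. Our countable family is dense in this sense. So Lemma \ref{l:upper} and condition (c) give
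\begin{equation}\label{eq:inf}
\inf_i\sup_{f\in\F}R(H_i,f)=0.
\end{equation}

Put $J=\lceil n/2\rceil$ and $T=n+1-J$. The exponentially weighted average of $J$ experts, tuned for $T$ rounds and a convex loss in $[0,1]$, has regret at most $\sqrt{(T/2)\ln J}$ on every sequence (\cite{CL}, Theorem 2.2). For $s=0,\ldots,T-1$, start this algorithm with experts $H_1,\ldots,H_J$ at time $n+1-s$, and record its prediction at time $n+1$. Our rule returns the average of these $T$ predictions.

By stationarity, the prediction indexed by $s$ has the same expected loss as round $s+1$ of a single run started at time $J+1$. By convexity, the risk of our rule is at most
\[
\min_{i\le J}R(H_i,f)+\sqrt{(\ln J)/(2T)}.
\]
Together with (\ref{eq:inf}), this proves the theorem.
\end{IEEEproof}

The number $\alpha_k(n)$ changes by at most $\e$ when the law of $\bar X$ changes by $\e$ in total variation. So (d) holds for stationary $\beta$-mixing processes, by the usual selection of widely spaced points \cite{yu}. The next example lies beyond mixing and uses a data-dependent selection.

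Let $1,\theta_1,\ldots,\theta_d$ be rationally independent. Let $\xi_i$ be i.i.d.\ in $\Z^d$, with a finite support that contains $0$ and generates $\Z^d$. With $U$ uniform on $[0,1)$ and independent of the $\xi_i$, put
\[
X_i=U+\langle\theta,\xi_1+\cdots+\xi_i\rangle\bmod1.
\]
This stationary Markov chain is not $\beta$-mixing, because its transition laws are finitely supported. For $d\ge3$ the underlying walk is transient, so memorizing labels does not suffice.

\begin{corollary}\label{c:walk}
This chain preserves learnability if and only if $\E\xi_1=0$.
\end{corollary}

\begin{IEEEproof}
Write $X_{n+1-t}=X_{n+1}+\langle\theta,W_t\rangle\bmod1$. Here $W$ is a random walk with steps distributed as $-\xi_1$, independent of the uniform variable $X_{n+1}$. The vector $\bar X$ determines $W_1,\ldots,W_n$.

Suppose $\zeta=\E\xi_1\ne0$. Then $\langle\zeta,W_t\rangle\to-\infty$ almost surely. So for large $C$ and $M$ the following event has positive probability: $W_t\ne0$ and $\langle\zeta,W_t\rangle\le C$ for all $t\ge1$, and $\langle\zeta,W_t\rangle\ge-C$ for at most $M$ values of $t\geq 1$. Let $A$ be the set of vectors satisfying these conditions for $t\le n$.

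In a $k$-clique in $A$, the test points differ by $\langle\theta,z_{il}\rangle$, with $z_{il}=-z_{li}\neq0$. Hence $\abs{\langle\zeta,z_{il}\rangle}\le C$. The first walk visits the distinct points $z_{21},\ldots,z_{k1}$, so $k-1\le M$. Thus $\alpha_{M+2}(n)$ stays bounded away from zero.

Suppose $\E\xi_1=0$. By the local limit theorem \cite{spitzer}, $s^{d/2}P(W_s=z)-\gamma(z/\sqrt s)\to0$ uniformly in $z$, where $\gamma$ is a nondegenerate Gaussian density. This has two consequences. First, there is $c\in(0,1)$ with $P(W_{b^2}=z)\ge cb^{-d}$ for $\Vert z\Vert_\infty\le b$ and all large $b$. Second, for fixed $z$ and $u$, the total variation distance between the laws of $z+W_{s-u}$ and $W_s$ tends to zero.

Fix $m$ and put $Y_b=(W_{b^2},W_{2b^2},\ldots,W_{mb^2})$. Let $Q_b$ be the law of $(Z_1-Z_0,\ldots,Z_m-Z_0)$, where the $Z_i$ are independent and uniform in $\{1,\ldots,b\}^d$. Its atoms have mass at most $b^{-dm}$. By the first consequence, the law of $Y_b$ dominates $c^mQ_b$ for large $b$.

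By the second, for any $J$ and $\e$ we can choose rapidly increasing $b_1,\ldots,b_J$ so that the joint law of the $Y_{b_j}$ is within $\e$ of the product of their laws. Let $n\ge mb_J^2$. At a cost of $\e$ in total variation, modify the law of $\bar X$ so that $X_{n+1},Y_{b_1},\ldots,Y_{b_J}$ are independent.

By rejection sampling, accept each $j$ independently with probability $c^m$, in such a way that an accepted $Y_{b_j}$ has law $Q_{b_j}$. Select the $m$ points corresponding to the first accepted $j$, and select nothing if there is none. This subsample is exchangeable, because $X_{n+1}-\langle\theta,Z_0\rangle\bmod 1$ is uniform and independent of the $Z_i$. For the original chain, Lemma \ref{l:clique} gives
\[
\alpha_k(n)\le\e+(1-c^m)^J+\frac{k-1}{m+1}.
\]
Choosing $m$, then $J$, then $\e$, we obtain (d).
\end{IEEEproof}

Exchangeability is invariance under permutations. We now determine what other symmetries provide, uniformly over all laws that have them. Let a countable group $G$ act transitively, with finite stabilizers, on a set of sites. Fix a nonempty finite set $S$ of training sites and a test site $t\notin S$. Let $\kappa$ be the largest $k$ for which there are $g_1,\ldots,g_k\in G$ with
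\[
g_it\in g_lS\quad\text{whenever }i\ne l.
\]
The sites $g_it$ are then distinct, so $1\le\kappa\le\abs S+1$. Let $R_G(\F)$ be the minimax risk of predicting $f(X_t)$ from $X_t$ and the labelled points $(X_s)_{s\in S}$. The worst case is taken over $f\in\F$ and over all $\Omega$-valued fields $(X_s)$ with $G$-invariant law.

\begin{theorem}\label{th:group}
Let $\Omega$ be uncountable. For every rate $r$,
\[
\tfrac1{60}\,r(\kappa-1)\le\sup_{\F}R_G(\F)\le e\,r(\kappa-1),
\]
where the supremum is over all classes having rate $r$.
\end{theorem}

\begin{IEEEproof}
Take $g_1,\ldots,g_\kappa$ as in the definition and a uniform random permutation $\tau$. Among the sites $g_{\tau(\kappa)}^{-1}g_{\tau(i)}t$, $1\le i\le\kappa$, the last is $t$ and the others lie in $S$. By invariance, the field at these sites has the law of $(X_{g_{\tau(i)}t})_i$, which is exchangeable. The selector does not depend on the law of the field, so Lemma \ref{l:upper} gives the upper bound.

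For the lower bound, let $U=(U_g)_{g\in G}$ be independent and uniform on $[0,1]$. Define
\[
X_s(U)=\{(U_{gh})_{h\in G}\colon gt=s\}.
\]
The finite subsets of $[0,1]^G$ form a standard Borel space, which we identify with $\Omega$. If $U'_h=U_{gh}$ for all $h$, then $X_s(U')=X_{gs}(U)$. So the field is invariant. Almost surely $U$ is injective, and then so is $s\mapsto X_s(U)$.

Suppose that injective configurations $U^1,\ldots,U^k$ give a $k$-clique. For $i>1$ we have $U^i\in X_t(U^i)=X_s(U^1)$ for some $s\in S$. So $U^i_h=U^1_{g_ih}$ for some $g_i\in G$; let $g_1$ be the identity. By injectivity, the clique condition becomes $g_it\in g_lS$ for $i\ne l$, whence $k\le\kappa$. Therefore $\alpha_{\kappa+1}(\abs S)=1$. Lemma \ref{l:clique} forces $N_{\abs S}\le\kappa-1$ almost surely, and Theorem \ref{th:main} applies.
\end{IEEEproof}

Here are some values of $\kappa$.
\begin{itemize}
\item For stationary sequences observed in the past only, $\kappa=1$. Adding invariance under time reversal gives $\kappa=2$, however long the past is.
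\item For stationary sequences observed at the $a$ sites before $t$ and the $b$ sites after it, $\kappa=\min\{a,b\}+1$.
\item For stationary fields on $\Z^d$ observed at the sites with $h\le\Vert s-t\Vert_\infty\le L$, where $1\le h\le L$ are integers, $\kappa=(\lfloor L/h\rfloor+1)^d$.
\item For $a\times b$ arrays with separately exchangeable rows and columns, observed outside the row and column of $t$, $\kappa=\min\{a,b\}$.
\end{itemize}

\section{Uniform Glivenko--Cantelli classes}\label{s:gc}

For classes with finite covering numbers, a weaker property of the process is enough. Put
\[
\nu_n=\sup_AP(X_{n+1}\in A;\ X_1,\ldots,X_n\notin A),
\]
where $A$ runs over the Borel subsets of $\Omega$. These events contain no $2$-clique, so $\nu_n\le\alpha_2(n)$. As in \cite{VSGR}, the learner below uses a cover built from the known law, but the bound holds at each individual time.

\begin{theorem}\label{th:gc}
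Let $\mu$ be the law of $X_{n+1}$. If $\F$ has an $\e$-net of $D$ functions in $L^1(\mu)$, then
\[
R_n(\F,X)\le3\e+\lceil1/\e\rceil^D\nu_n.
\]
Conversely, $\sup_AR_n(\{0,1_A\},X)\ge\nu_n/2$.
\end{theorem}

\begin{IEEEproof}
On the event in the definition of $\nu_n$, the functions $0$ and $1_A$ have the same training labels and different test labels. This proves the second claim.

For the first, partition $\Omega$ into $M\le\lceil1/\e\rceil^D$ cells on which every function of the net oscillates by at most $\e$. We seek a random index $I\in\{0,\ldots,n\}$ with three properties:
\begin{enumerate}
\item $P(I=0)\le M\nu_n$;
\item if $I\ne0$, then $X_I$ lies in the cell of $X_{n+1}$;
\item $P(I\ne0,\ X_I\in\cdot\,)\le\mu$.
\end{enumerate}

Let $\Omega$ be finite. Join a source to each $x\in\Omega^{n+1}$ with capacity $P(\bar X=x)$. Join $x$ with infinite capacity to each point of $\Gamma(x)$, the set of its training points in the cell of $x_{n+1}$. Join each $z\in\Omega$ to a sink with capacity $\mu(z)$. For $E\subseteq\Omega$, apply the definition of $\nu_n$ to $C\setminus E$ for each cell $C$. This gives
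\[
P(\Gamma(\bar X)\subseteq E)\le\mu(E)+M\nu_n.
\]
Hence every cut has capacity at least $1-M\nu_n$, and a maximal flow defines $I$.

For general $\Omega$, apply this to the common refinements of our partition with those defining $\pi_j$. Take a weak limit of the selectors, as in Lemma \ref{l:limit}. All three properties pass to the limit.

Predict $f(X_I)$, or $0$ if $I=0$, averaged over the choice of $I$. Comparing $f$ with a net function within distance $\e$, at both $X_I$ and $X_{n+1}$, bounds the risk by $M\nu_n+3\e$.
\end{IEEEproof}

Classes of VC dimension at most $d$ have $\e$-nets whose size depends only on $d$ and $\e$ \cite{haussler}. Universally separable uniform Glivenko--Cantelli classes have $\e$-nets of size bounded independently of $\mu$ \cite{ABCH,MV}. We obtain the following.

\begin{corollary}
Let $d\ge1$. The concept classes of VC dimension at most $d$ are predictively PAC learnable under $X$, with a common sample complexity, if and only if $\nu_n\to0$. In that case every universally separable uniform Glivenko--Cantelli class is predictively PAC learnable under $X$.
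\end{corollary}

For a stationary process, the probability of a first visit to $A$ at time $i$ is nonincreasing in $i$, so $\nu_n\le1/(n+1)$. The chains with drift in Corollary \ref{c:walk} therefore preserve the learnability of all these classes, though not that of all PAC learnable classes.

\section{Conclusion}

Exchangeability entered predictive learning as a sufficient condition. In the form of an exchangeable subsample, it is also necessary for all PAC learnable classes to remain learnable. The size of that subsample determines the worst-case cost of dependence, up to a constant and for all rates at once.

Three questions remain. First, what happens for an arbitrary family of processes, when the learner does not know which one generates the data? Theorem \ref{th:main} gives a lower bound, and a common selector gives an upper bound. They agree in Theorem \ref{th:group}, but we have no characterization for general families. Second, what replaces $\kappa$ when only VC concept classes are considered? Third, our sharp bounds concern expected risk. What is the optimal dependence on the confidence parameter for a general process?

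\end{document}
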